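# Model-independent lower limits on benchmark doses from sequential designs, and their sharp cost at high confidence

Claude

*Autonomous unpublished manuscript*

## Summary

Regulatory use of a benchmark dose (BMD) rests on its lower confidence limit. We ask how close to the BMD such a limit can come if it must have coverage at least $1-\alpha$, at every sample size, for every continuous monotone quantal dose response. The number of subjects is fixed, doses may be chosen sequentially, and the background risk is unknown. Precision is assessed in large samples, locally uniformly near curves that are twice continuously differentiable with positive slope at the BMD. Let $D^*$ be the smallest shortfall, in standard errors, that can be guaranteed with probability $1-\beta$. A Wald limit gives $z_\alpha+z_\beta$. We prove that $D^*>z_\alpha+z_\beta$ for all $\alpha,\beta<1/2$, and that

$$D^*=z_\alpha+\{C+o(1)\}z_\beta\qquad\text{as } z_\beta\to\infty,\quad z_\beta/z_\alpha\to0.$$

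Here $C=e=2.718\ldots$ when the background risk is zero. In general $C$ is given by a differential equation and lies between $e/\sqrt2$ and $e$. A staged design followed by one pooled binomial test attains this expansion. If coverage is required only for S-shaped curves, the Wald value is attained at all these levels.

**Keywords:** Benchmark analysis; finite-sample confidence limits; quantal response; sequential design; shape constraints; stochastic root finding

## 1. Introduction

### 1.1. Benchmark risk analysis

In a quantal bioassay, a subject given dose $x$ shows an adverse effect with probability $R(x)$. The benchmark dose (Crump, 1984) is the smallest dose at which the extra risk $\{R(x)-R(0)\}/\{1-R(0)\}$ reaches a chosen benchmark response $\pi\in(0,1)$. Equivalently, it is

$$\xi=\inf\{x:R(x)\ge\lambda\},\qquad \lambda=\pi+(1-\pi)R(0),\tag{1.1}$$

with $\inf\emptyset=\infty$. Exposure standards are derived from a lower confidence limit $L$ on $\xi$, called the BMDL.

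A BMDL can fail in two ways. If it exceeds $\xi$, the resulting standard may be unsafe. If it falls far below $\xi$, the standard is needlessly strict. We allow these errors probabilities $\alpha$ and $\beta$, respectively. The first is the more serious, so the case where $\alpha$ is much smaller than $\beta$ has particular interest.

### 1.2. Model dependence and design

Parametric BMDLs can lose their coverage when the model is wrong. To avoid this, Piegorsch *et al.* (2012), building on Bhattacharya and Kong (2007), inverted an interpolated isotonic fit and bootstrapped the result. Their justification combined asymptotics with simulation. They closed by asking whether a limited supply of animals is better spread over more doses, and mentioned a sequential protocol with as few as one animal per dose (OECD, 2010). We take up the general form of their question: over all designs, how good can a model-independent BMDL be?

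For fixed designs, finite-sample limits under monotonicity are available (Morris, 1988; Dimitriadis *et al.*, 2023). Sequential designs estimate the root of a smooth curve at rate $M^{-1/2}$ from $M$ subjects (Robbins and Monro, 1951; Lai and Robbins, 1979), as does the two-stage design of Tang *et al.* (2011), but the associated intervals are justified asymptotically. In noisy binary search (Karp and Kleinberg, 2007), Gretta and Price (2023) found the sharp cost of searching many doses, with the cost of confidence bounded up to a constant factor.

The closest work is that of Yu *et al.* (2026), who treat a known target level. They give time-uniform, finite-sample intervals under a sign-change condition, whose lengths at a positive slope are of order $M^{-1/2}$ up to logarithms. They also give a separate, efficient estimator with asymptotic inference. We show that under monotonicity alone no lower limit can combine finite-sample coverage with Wald precision. We find the size of the gap at high confidence, and a shape condition that closes it.

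Section 2 states the results and Section 3 constructs the limits. Section 4 explains the constant, Section 5 gives an illustration, and Section 6 discusses what remains open. Proofs are in the Appendix.

## 2. Model-independent benchmark analysis

### 2.1. Validity and precision

Scale doses to $[0,1]$. Let $\mathcal M$ be the class of continuous non-decreasing $R:[0,1]\to[0,1]$ with $R(0)<1$. A *procedure* tests at most $M$ subjects. It chooses each dose $X_i$ from the earlier data, possibly with randomization, observes $Y_i\sim\text{Bin}(1,R(X_i))$, and finally reports $L\in[0,1]$. It is *valid* on a class of curves if

$$P_R\{L>\xi(R)\}\le\alpha\quad\text{for every $R$ in the class.}$$

Throughout, $\alpha,\beta\in(0,\frac12)$, $\Phi$ is the standard normal distribution function, and $z_\alpha=\Phi^{-1}(1-\alpha)$.

Call $R\in\mathcal M$ *regular* if $0<\xi<1$, $R$ is twice continuously differentiable near $\xi$, and $s=R'(\xi)>0$. With $r=R(0)$, put

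$$\sigma_0=(1-\pi)\sqrt{r(1-r)},\qquad \sigma=\sigma_0+\sqrt{\lambda(1-\lambda)},\qquad \rho=\frac{\sigma_0}{\sigma},\qquad \mathrm{se}=\frac{\sigma}{s\sqrt M}.\tag{2.1}$$

Then $\sigma\le1$ and $0\le\rho<\frac12$. A two-group experiment comparing a dose near $\xi$ with control has least variance when a fraction $\rho$ of its subjects are controls. Its standard error on the dose scale is then $\mathrm{se}$.

A *local sequence* at $R$ is a sequence $R_M\in\mathcal M$ that converges uniformly to $R$, and converges in $C^2$ on a fixed neighborhood of $\xi$. Write $\xi_M$ and $\lambda_M$ for its values in (1.1). A sequence of procedures *attains* $D$ at $R$ if

$$\limsup_{M\to\infty}P_{R_M}(L<\xi_M-D\,\mathrm{se})\le\beta\quad\text{for every local sequence.}$$

Local sequences serve to exclude procedures that have $\xi$ built in. Let $D^*=D^*(R,\alpha,\beta)$ be the infimum of the values attained by procedures valid on $\mathcal M$. These procedures may even be tailored to $R$. For comparison, a Wald limit with standard error $\mathrm{se}$ corresponds to $D=z_\alpha+z_\beta$.

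### 2.2. The cost of model independence

Let $g(t)=\{\rho+(1-\rho)/t\}^{1/2}$. Define $C(\rho)=h(0)$, where $h$ is continuous on $[0,1]$, positive on $[0,1)$, and satisfies

$$-h'(t)=g(t)+\frac{1-\rho}{2h(t)}\quad(0<t<1),\qquad h(1)=0.\tag{2.2}$$

Lemma 4.1 shows that this value is well defined, that $C(0)=e$, and that $e\sqrt{1-\rho}\le C(\rho)\le e$.

**Theorem 2.1.** *Let $R$ be regular.*

*(a) For all $\alpha,\beta\in(0,\frac12)$, $D^*>z_\alpha+z_\beta$.*

*(b) There is an absolute constant $A_0$ such that, for all $\alpha,\beta\in(0,\frac12)$, the procedure of §3.2 is valid on $\mathcal M$ for every $M$ and attains*
$$z_\alpha+C(\rho)z_\beta+A_0(1+\sqrt{z_\beta}).$$
*That procedure depends only on $M,\pi,\alpha,\beta$.*

*(c) For each $c<C(\rho)$ there is $b_0=b_0(c,\rho)$ such that $D^*\ge z_\alpha+cz_\beta$ whenever $z_\beta\ge b_0$ and $z_\alpha\ge b_0z_\beta$.*

*Consequently $D^*=z_\alpha+\{C(\rho)+o(1)\}z_\beta$ as $z_\beta\to\infty$ and $z_\beta/z_\alpha\to0$.*

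In this regime, model independence leaves the coefficient of $z_\alpha$ in the usual sample-size formula unchanged. It multiplies the coefficient of $z_\beta$ by a number between $1.92$ and $e$.

Now let $\mathcal S\subset\mathcal M$ consist of the *S-shaped* curves, those convex on $[0,x^*]$ and concave on $[x^*,1]$ for some unknown $x^*\in[0,1]$. Schmoyer (1984) studied this constraint in bioassay. The class contains the convex and the concave members of $\mathcal M$, and the quadratic multistage, log-probit and Weibull models simulated by Piegorsch *et al.* (2012).

**Theorem 2.2.** *The procedure of §3.3 is valid on $\mathcal S$ for every $M$. Along every local sequence at a regular $R$, it satisfies*
$$(\xi_M-L)/\mathrm{se}\to N(z_\alpha,1)$$
*in distribution, and so attains $z_\alpha+z_\beta$. If $R\in\mathcal S$ is regular and $R''(\xi)\ne0$, no procedures valid on $\mathcal S$ attain less.*

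Under monotonicity alone, a design fixed in advance cannot guarantee the rate $M^{-1/2}$, however it trades doses against replication.

**Proposition 2.3.** *Suppose a procedure is valid on $\mathcal M$ and uses at most $n$ distinct doses, all assigned before any response is seen. Then for some straight line $R(x)=\pi x/\xi$ with $(1+\pi)/2<\xi<1$,*
$$P_R\{\xi-L\ge c\max(n^{-1},M^{-1/3})\}\ge\tfrac12,$$
*where $c>0$ depends only on $\pi$ and $\alpha$.*

## 3. Model-independent sequential BMDLs

Both procedures stop and report $L=0$ if an instruction cannot be carried out. This covers running out of subjects, a dose outside $[0,1]$, an undefined quantity, and a non-positive estimated slope or test level.

### 3.1. Pilot and controls

Put $\delta=M^{-0.4}$, $w=M^{-0.2}$ and $\epsilon_M=2\exp(-2M^{0.1})$. The pilot uses groups of $\lceil M^{0.9}\rceil$ subjects. By Hoeffding's inequality, each group proportion is within $\delta$ of the true risk except with probability at most $\epsilon_M$.

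1. Test one group at dose $0$. Substitute its proportion $\tilde r$ for $R(0)$ to obtain $\tilde\lambda,\tilde\sigma,\tilde\rho$ and $\tilde g$.
2. Bisect $[0,1]$ a total of $\lceil\log_2M\rceil$ times. Each time, test a group at the midpoint and keep the lower half if its proportion is at least $\tilde\lambda$, and the upper half otherwise. Let $x_0$ be the midpoint of the last interval.
3. Test groups at $x_0\pm w$, obtaining proportions $\tilde p_\pm$. Put $\tilde s=(\tilde p_+-\tilde p_-)/(2w)$ and $\widetilde{\mathrm{se}}=\tilde\sigma/(\tilde s\sqrt M)$.

After the pilot, test $m_0=\lceil(\tilde\rho+w)M\rceil$ new controls. From their proportion $\bar Y_0$ form $\hat\lambda=\pi+(1-\pi)\bar Y_0$.

Critical values come from

$$G_{r,p}=(1-\pi)(B_0/m_0-r)-(B_1/m_1-p),$$

where $B_0\sim\text{Bin}(m_0,r)$ and $B_1\sim\text{Bin}(m_1,p)$ are independent. For $\Theta\subset[0,1]^2$, let $q(\Theta,m_1,\alpha')$ be the supremum over $(r,p)\in\Theta$ of the $(1-\alpha')$-quantile of $G_{r,p}$. Maximizing over a confidence set for nuisance parameters is the device of Berger and Boos (1994).

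### 3.2. Monotone dose response

Put $\ell=\sqrt{2\log(2/\beta)}$, $K=\lceil\ell\rceil$, $b=\ell+\sqrt{K+1}$ and

$$D(\rho)=z_\alpha+C(\rho)b+\frac{5b+17}{\sqrt K}+1.\tag{3.1}$$

Let $\tau_j=2^{-j}/K$. Choose $J\ge1$ so that $\tau=\tau_J$ satisfies

$$\tau D(0)+\sqrt\tau\,(b+J)<1.\tag{3.2}$$

Let $m$ be the number of remaining subjects, rounded down to a multiple of $2^JK$. Give the $i$th of them the *time* $i/m$. Each yields a one-step estimate of the BMD,

$$V_i=X_i+(\hat\lambda-Y_i)/\tilde s.$$

Let $\bar V(t)$ be the mean of these estimates up to time $t$, and $V^{(l)}$ their mean over the block $((l-1)/K,l/K]$.

Use dose $x_0$ up to time $\tau$. New stages begin at times $\tau_J,\dots,\tau_1$ and $1/K,\dots,(K-1)/K$. The stage beginning at time $t$ receives the dose $\hat U(t)-D(\tilde\rho)\,\widetilde{\mathrm{se}}$, where

$$\begin{aligned}
\hat U(\tau_j)&=\bar V(\tau_j)+\widetilde{\mathrm{se}}\;\tilde g(\tau_j)(b+j),&&1\le j\le J,\\
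\hat U(k/K)&=\bar V(k/K)+\widetilde{\mathrm{se}}\;\tilde g(k/K)\sqrt{(b^2-E_k)_+},&&1\le k<K,
\end{aligned}$$

and

$$E_k=\sum_{l\le k}\frac{\{V^{(l)}-\bar V(k/K)\}^2}{K(1-\tilde\rho)\,\widetilde{\mathrm{se}}^{\,2}}.$$

Thus each stage is placed a fixed distance below a working upper limit for the BMD.

Finally, pool all $(1-\tau)m$ subjects tested after time $\tau$, and let $\bar Y$ be their response proportion. Take

$$\Theta=\{(r,\pi+(1-\pi)r):r\in[0,1],\ |r-\tilde r|\le\delta\},\qquad q=q(\Theta,(1-\tau)m,\alpha-\epsilon_M).$$

If $\hat\lambda-\bar Y>q$, report the smallest pooled dose as $L$. Otherwise report $0$.

Coverage follows from stochastic ordering of the pooled count, as in the fixed-design bands of Dimitriadis *et al.* (2023). It holds however the pooled doses are chosen, so the linear approximation behind $V_i$ affects only precision.

### 3.3. S-shaped dose response

Add pilot groups at $x_0\pm2w$. Let $\underline s$ be the smaller of the observed slopes on $[x_0-2w,x_0-w]$ and $[x_0+w,x_0+2w]$, minus $2\delta/w$. After the controls, give all $m$ remaining subjects the dose $x_1=x_0+M^{-0.35}$, obtaining the proportion $\bar Y$. Take

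$$\Theta=\{(r,p)\in[0,1]^2:|r-\tilde r|\le\delta,\ \tilde p_--\delta\le p\le\tilde p_++\delta\},\qquad q=q(\Theta,m,\alpha-5\epsilon_M).$$

Report

$$L=x_1-(\bar Y-\hat\lambda+q)_+/\underline s$$

if this exceeds $x_0-w$, and $0$ otherwise.

## 4. BMDL performance: origin of the constant

Informally, the cost in Theorem 2.1 arises as follows. A monotone curve may rise abruptly, so a subject tested below $L$ gives no evidence that $L$ is safe. When $\alpha$ is very small, almost no subject can be wasted in this way. The design must therefore keep its doses above every limit it might still have to report, which means following the largest BMD that is still plausible. The cost is the average amount by which that value exceeds the final estimate.

To quantify this, think of $f\in L^2[0,1]$ as a rescaled path of one-step estimates, and define

$$U_f(t)=\max\Big\{y+\zeta:\ \frac{\zeta^2}{\rho}+\frac1{1-\rho}\int_0^t(f-y)^2\le1\Big\},\qquad0<t\le1.\tag{4.1}$$

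The scalars $y$ and $\zeta$ describe shifts in the curve near the BMD and in the background. When $\rho=0$ we always take $\zeta=0$ and omit background terms. Call $f$ *admissible* if the set in (4.1) is non-empty at $t=1$. These sets are nested, so $U_f$ is non-increasing.

**Lemma 4.1.** *For $0\le\rho<\frac12$, equation (2.2) has a solution, and every solution satisfies*
$$h(0)=\sup_{f\ \mathrm{admissible}}\int_0^1(U_f-f).$$
*This value $C(\rho)$ is continuous in $\rho$ and satisfies $e\sqrt{1-\rho}\le C(\rho)\le e$.*

Sets like that in (4.1) are familiar from set-membership filtering (Bertsekas and Rhodes, 1971). The number $e$ also appears, in a different online problem, as the best competitive ratio for peak processor speed (Bansal *et al.*, 2007). We use no results from either paper.

## 5. Numerical example: Formaldehyde carcinogenesis

Piegorsch *et al.* (2012) analyzed the formaldehyde data of Schlosser *et al.* (2003), with $604$ rats at six concentrations. No control had a tumor, and the survival-adjusted proportions at $6$ and $10$ ppm were $3/113$ and $21/34$. At $\pi=0.10$ their 95% bootstrap limit was $6.33$ ppm.

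Treating these counts as binomial, monotonicity alone supports $6$ ppm, since $P\{\text{Bin}(113,0.1)\le3\}\approx0.003$. The remaining $0.33$ ppm depends on interpolation. Curves in $\mathcal M$ that match the fit at all six concentrations can have benchmark concentration arbitrarily close to $6$. Under the fitted curve, therefore, a valid limit from this design exceeds $6$ ppm with probability at most $\alpha$.

The same fit gives $\rho=0$, $\sigma=0.3$ and $s\approx0.148$ per ppm, so $C=e$ and $\mathrm{se}\approx0.083$ ppm. At $\alpha=0.05$ and $\beta=0.20$, the Wald shortfall is $2.49\,\mathrm{se}\approx0.21$ ppm. In large samples the multiplier $2.49$ is attainable with validity on $\mathcal S$, but not with validity on $\mathcal M$. These figures indicate scale only, since the pilot of §3.1 needs far more than $604$ subjects.

## 6. Discussion and extensions

At regular curves, sequential dosing gives a BMDL with guaranteed coverage and the parametric rate. Monotonicity alone forces a loss in the constant, which S-shape removes.

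The constant $C(\rho)$ is sharp only in the stated order of limits: first $M\to\infty$, then $z_\beta\to\infty$ with $z_\beta/z_\alpha\to0$. At conventional levels we have bounded $D^*$ but not determined it. The lower bounds concern a fixed maximum number of subjects, and a constraint on the expected number is a different problem.

The tuning constants in Section 3 were chosen to shorten the proofs, and they make the limits informative only at extremely large $M$. Practical versions would need smaller pilots and numerically chosen dosing rules. The coverage argument for §3.2 permits any such dosing rule. Sequential dosing also requires prompt outcomes, so it suits acute or *in vitro* assays better than lifetime studies.

## Appendix

Unless stated otherwise, limits are as $M\to\infty$ with all other quantities fixed.

### Proof of Lemma 4.1

Let $\bar f(t)=t^{-1}\int_0^tf$ and $\nu=(\bar f-f)/\sqrt{1-\rho}$. Differentiating $\int_0^tf^2-t\bar f(t)^2$ shows that

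$$\int_0^t\{f(x)-\bar f(t)\}^2dx=(1-\rho)\int_0^t\nu^2.$$

Hence $f$ is admissible exactly when $\|\nu\|_2\le1$. Put $B(t)=(1-\int_0^t\nu^2)^{1/2}$. The constraint in (4.1) becomes $\zeta^2/\rho+t\{y-\bar f(t)\}^2/(1-\rho)\le B(t)^2$, so by Cauchy–Schwarz

$$U_f=\bar f+gB.\tag{A.1}$$

Every $\nu\in L^2$ arises in this way. Indeed, $f(t)=\sqrt{1-\rho}\,\{\int_t^1x^{-1}\nu(x)\,dx-\nu(t)\}$ produces it, and lies in $L^2$ by Hardy's inequality. The supremum in the lemma therefore equals

$$\sup_{\|\nu\|_2\le1}\int_0^1\big(\sqrt{1-\rho}\,\nu+gB\big).\tag{A.2}$$

To construct $h$, solve $-(h^2)'=2g\sqrt{h^2}+1-\rho$ backward from $h^2(1)=0$, using Peano's theorem. Then $h^2\ge(1-\rho)(1-t)$, so the right side of (2.2) has an integrable bound and the solution extends continuously to $[0,1]$.

For any solution $h$ and any $\nu$ with $\|\nu\|_2<1$,

$$-(hB)'=gB+\frac{(1-\rho)B}{2h}+\frac{h\nu^2}{2B}\ge gB+\sqrt{1-\rho}\,\nu.$$

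Integration bounds the integral in (A.2) by $h(0)$, and the case $\|\nu\|_2=1$ follows by scaling. Equality holds for $B(t)=\exp\{-\int_0^t(1-\rho)/(2h^2)\}$ and $\nu=\sqrt{1-\rho}\,B/h$, which satisfy $(B^2)'=-\nu^2$. Thus (A.2) equals $h(0)$.

For $\rho=0$, set

$$t=p^2e^{2-2p},\qquad h=(1-p)e^{1-p},\qquad0\le p\le1.$$

As $p$ increases, $t$ increases from $0$ to $1$, and

$$-\frac{dh}{dt}=\frac{(2-p)e^{p-1}}{2p(1-p)}=\frac1{\sqrt t}+\frac1{2h}.$$

This solves (2.2), so $C(0)=e$. In (A.2) we may restrict to $\nu\ge0$. The bounds on $C(\rho)$ then follow from $\sqrt{(1-\rho)/t}\le g(t)\le1/\sqrt t$. Continuity follows from (A.2), because $g$ depends continuously on $\rho$ in $L^1$. ∎

### Accuracy of the pilot

Fix a local sequence at a regular $R$, and write $s_M=R_M'(\xi_M)$. With probability tending to one, all $O(\log M)$ pilot proportions are within $\delta$ of their risks. In the precision arguments we condition on an arbitrary sequence of such pilot outcomes. Since the sequence is arbitrary, the conclusions also hold unconditionally.

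The last bisection interval has length at most $1/M$. Its left end is $0$ or has risk at most $\lambda_M+2\delta$. Its right end is $1$ or has risk at least $\lambda_M-2\delta$. Monotonicity and the positive slope give $x_0-\xi_M=O(\delta)$. Both $\tilde s$ and $\underline s$ then equal $s_M+O(w+\delta/w)=s_M+O(w)$. Hence

$$R_M(x)=\lambda_M+\tilde s(x-\xi_M)+O(M^{-0.6})\quad\text{when }x-\xi_M=O(\delta).\tag{A.3}$$

Also $m_0/M\to\rho$ and $m/M\to1-\rho$.

Regard $\sigma_0$ as a function of $r$. Uniformly over $|r-\tilde r|\le\delta$, we have $M\sigma_0(r)^2/m_0\to\rho\sigma^2$. This is immediate if $\rho>0$. If $\rho=0$, it follows from $\sigma_0(r)\to0$ and

$$\sigma_0(r)\le\sigma_0(\tilde r)+\sqrt\delta\le\tilde\rho+w\le m_0/M.$$

Now let $m_1/m\to t>0$, and take any sequence $(r,p)$ from either of the sets $\Theta$ in Section 3. Then $p\to\lambda$, and the central limit theorem gives

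$$\sqrt M\,G_{r,p}/\sigma\to N(0,g(t)^2),\qquad\text{hence}\qquad\sqrt M\,q/\sigma\to z_\alpha g(t).\tag{A.4}$$

### Proof of Theorem 2.1(b)

*Validity.* Let $R\in\mathcal M$. Represent the responses as $Y_i=1\{\omega_i\le R(X_i)\}$, with independent uniform variables $\omega_i$, and put $Y_i^\circ=1\{\omega_i\le\lambda\}$. The indices of the controls and of the pooled subjects are determined by the pilot. Given the pilot, $\hat\lambda-\bar Y^\circ$ therefore has the law of $G_{R(0),\lambda}$.

If $L>\xi$, every pooled dose has risk at least $\lambda$, and so

$$\hat\lambda-\bar Y^\circ\ge\hat\lambda-\bar Y>q.$$

This has conditional probability at most $\alpha-\epsilon_M$ when $(R(0),\lambda)\in\Theta$. That inclusion fails with probability at most $\epsilon_M$, which proves validity.

*Gaussian limit.* By (A.3), at doses within $O(\delta)$ of $\xi_M$,

$$V_i-\xi_M=\big[(\hat\lambda-\lambda_M)-\{Y_i-R_M(X_i)\}\big]/\tilde s+O(M^{-0.6}).$$

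There are finitely many stages, and each count is binomial given the past. By induction, every dose after the first stage is $\xi_M+O_P(M^{-1/2})$, and the standardized stage errors converge jointly to independent normal variables.

Measure doses from $\xi_M$ in units of $\mathrm{se}$. At the stage endpoints, $\bar V(t)$ converges jointly in law to

$$\bar v(t)=\sqrt\rho\,Z_0+\sqrt{1-\rho}\,W(t)/t,$$

where $W$ is a Brownian motion and $Z_0$ an independent standard normal variable. The block means converge to $v_l=\sqrt\rho\,Z_0+\sqrt{K(1-\rho)}\,Z_l$, with $Z_0,\dots,Z_K$ independent standard normal.

By continuous mapping the values $\hat U$ converge too. Let $U(t)$, for $\tau<t\le1$, be the limit of the value in force at time $t$. The limiting dose is $U(t)-D$, where $D=D(\rho)$.

*A favorable event.* Consider the event

$$\sum_{l=0}^KZ_l^2<b^2,\qquad|\bar v(\tau_j)|<g(\tau_j)(b+j)\quad(1\le j\le J).\tag{A.5}$$

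A standard normal vector in $\mathbb R^d$ has norm at least $\sqrt d+x$ with probability at most $e^{-x^2/2}$. So the first condition fails with probability at most $\beta/2$. Since $\bar v(t)\sim N(0,g(t)^2)$, the others fail with total probability at most $\sum_{j\ge1}e^{-(b+j)^2/2}\le\beta/2$.

Assume (A.5). On $(\tau_j,\tau_{j-1}]$ we have $0<U<2(b+j)/\sqrt{\tau_j}$. Hence

$$\int_\tau^{1/K}U\le\frac2{\sqrt K}\sum_{j\ge1}2^{-j/2}(b+j)\le\frac{5b+17}{\sqrt K}.$$

Let $f=v_l/b$ on the $l$th block. The pair $y=\sqrt\rho\,Z_0/b$, $\zeta=-y$ satisfies the constraint in (4.1) strictly at $t=1$. Thus $f$ is admissible and $U_f>0$. By (A.1), $U=bU_f(k/K)$ on block $k+1$ for $1\le k<K$. Since $U_f$ is positive and non-increasing, Lemma 4.1 gives

$$\int_{1/K}^1U\le b\int_0^1U_f\le C(\rho)b+\bar v(1).$$

*The final test.* The quantity $(\hat\lambda-\bar Y)/\tilde s$ is exactly the pooled mean of $V_i-X_i$. On (A.5), its limit in units of $\mathrm{se}$ satisfies

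$$D-\frac{\int_\tau^1U-\bar v(1)+\tau\bar v(\tau)}{1-\tau}\ \ge\ \frac{z_\alpha+1-\tau D-\sqrt\tau(b+J)}{1-\tau}\ >\ z_\alpha g(1-\tau).$$

Here we used (3.1), (3.2), $D\le D(0)$ and $g(1-\tau)\le1/(1-\tau)$. By (A.4), the right side is the limiting critical value.

On (A.5), then, the limiting test passes and every limiting pooled dose exceeds $-D$, all with strict inequality. The portmanteau theorem shows that $D(\rho)$ is attained. Finally, $\ell=z_\beta+O(1)$ uniformly in $\beta$, so (3.1) is at most $z_\alpha+C(\rho)z_\beta+A_0(1+\sqrt{z_\beta})$. ∎

### Comparing sequential experiments

Fix a sequence of procedures. Let $P$ and $Q$ be the laws of the experiment when subject $i$ responds with conditional probability $p_i$ and $q_i$, respectively. These may be functions of the past as well as of $X_i$. Assume that $q_i-p_i=O(M^{-1/2})$ uniformly, and that $p_i$ is uniformly bounded away from $0$ and $1$ whenever $q_i\ne p_i$. Define

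$$I=\sum_{i:\,q_i\ne p_i}\frac{(q_i-p_i)^2}{p_i(1-p_i)}.$$

**Lemma A.1.** *Let $\mathcal B=\mathcal B_M$ be events of the experiment.*

*(i) $P$ and $Q$ are mutually contiguous.*

*(ii) If $\limsup P(\mathcal B)\le p\in(0,1)$ and $v>0$, then*
$$\limsup Q(\mathcal B,\ I\le v^2)\le\Phi\{\Phi^{-1}(p)+v\}.$$

*(iii) Let $v=z_\alpha+z_\beta$. If $I\le v^2+o(1)$ surely, $P(\mathcal B)\le\alpha$, and $\liminf Q(\mathcal B)\ge1-\beta$, then $I\to v^2$ in probability.*

*Proof.* We fill the unused information with Gaussian noise, as in Armstrong (2022). We use the martingale central limit theorem (Hall and Heyde, 1980, §3.2): under the conditional Lindeberg condition, sums of martingale differences whose conditional variances total $v^2+o_P(1)$ converge to $N(0,v^2)$.

Suppose first that $I\le v^2+o(1)$ surely. We have $dQ/dP=\prod(1+d_i)$, where

$$d_i=\frac{(q_i-p_i)(Y_i-p_i)}{p_i(1-p_i)},$$

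taken as zero if $q_i=p_i$. Under $P$ these are martingale differences of size $O(M^{-1/2})$, with conditional variances totaling $I$. Also $\sum d_i^2-I$ has mean zero and variance $O(1/M)$. Hence

$$\Lambda=\log(dQ/dP)=\sum d_i-I/2+o_P(1).$$

Adjoin an independent standard normal $Z$, and put $I'=(v^2-I)_+$ and $\Lambda'=\Lambda+\sqrt{I'}Z-I'/2$. The measure $dQ'=e^{\Lambda'}dP$ extends $Q$. Write $Z$ as a normalized sum of $M$ independent normal variables. The martingale theorem then gives $\Lambda'\to N(-v^2/2,v^2)$ under $P$. By Le Cam's first and third lemmas, $P$ and $Q'$ are mutually contiguous and $\Lambda'\to N(v^2/2,v^2)$ under $Q'$. Since $I$ is always bounded, this proves (i).

The Neyman–Pearson lemma gives (ii) in this case. In general, replace $q_i$ by $p_i$ from the first index at which the partial sum of $I$ would exceed $v^2$. This rule uses only the past and $X_i$, and leaves $Q$ unchanged on $\{I\le v^2\}$. So (ii) holds in general.

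For (iii), let $k=vz_\alpha-v^2/2$ and $\mathcal B'=\{\Lambda'>k\}$. Then $P(\mathcal B')\to\alpha$ and $Q'(\mathcal B')\to1-\beta$. Therefore

$$E_P\big[|e^{\Lambda'}-e^k|\,1_{\mathcal B\triangle\mathcal B'}\big]=Q'(\mathcal B')-Q(\mathcal B)-e^k\{P(\mathcal B')-P(\mathcal B)\}\le o(1).$$

As $\Lambda'$ has a continuous limit law, $P(\mathcal B\triangle\mathcal B')\to0$. The experiment determines $\mathcal B$. Given the experiment, $\mathcal B'$ has probability $\Phi\{(\Lambda-I'/2-k)/\sqrt{I'}\}$ when $I'>0$. This stays away from $0$ and $1$ when $\Lambda$ is bounded and $I'$ stays away from zero. Since $\Lambda$ is tight, $I'\to0$ in probability. ∎

By continuity in $v$, part (ii) also applies with $I\le v^2+o(1)$.

### Perturbed curves

Fix a regular $R$ and put $\eta=\sigma/\sqrt M$. Let $r^\circ=R(0)+M^{-1/4}$ if $\rho>0$, and $r^\circ=0$ otherwise. Define

$$\lambda^\circ=\pi+(1-\pi)r^\circ,\qquad u(x)=\{R(x)-\lambda^\circ\}/\eta.$$

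Take a smooth $\psi$ with values in $[0,1]$, equal to $1$ for $|x-\xi|\le M^{-1/8}$ and to $0$ for $|x-\xi|\ge2M^{-1/8}$, whose $j$th derivative is $O(M^{j/8})$. For fixed $y$ and $\zeta$, put

$$R_{y,\zeta}(x)=\max\Big\{R(x),\ r^\circ+\frac{\eta\zeta}{1-\pi}\Big\}-\eta y\psi(x).$$

For large $M$ this is a local sequence. Its target risk is $\lambda^\circ+\eta\zeta$, and its BMD lies at $u=y+\zeta$. Write $P_{y,\zeta}$ for the resulting law. Procedures attaining $D$ satisfy

$$\liminf P_{y,\zeta}\{u(L)>y+\zeta-D'\}\ge1-\beta\quad\text{for every }D'>D.\tag{A.6}$$

We also use locally flattened curves, a standard choice in shape-constrained lower bounds (cf. Cai *et al.*, 2013). For bounded $u_0<u_1$, let $\chi$ be $0$ below $u_0$, $1$ above $u_1$, and linear between. Put

$$\check R_{y,\zeta}=R_{y,\zeta}+\eta\,\chi(u)\,(y+\zeta-u)_+.$$

For large $M$ the added term is supported where $\psi=1$. There, for $u<y+\zeta$, the curve equals $\lambda^\circ+\eta[\zeta-\{1-\chi(u)\}(y+\zeta-u)]$, which is non-decreasing. So $\check R_{y,\zeta}\in\mathcal M$, and it reaches its target risk by $u=u_1$. Under its law $\check P_{y,\zeta}$, validity on $\mathcal M$ gives

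$$\check P_{y,\zeta}\{u(L)>u_1\}\le\alpha.\tag{A.7}$$

Call a subject *near* if $|X_i-\xi|\le2M^{-1/8}$. Call it a *background* subject if $\rho>0$ and $R(X_i)\le R(0)+2M^{-1/4}$. Let $n_1$ and $n_0$ be their respective numbers divided by $M$, so that $n_0+n_1\le1$.

All the perturbed curves agree at other subjects. By (2.1), a risk difference $\eta\Delta$ at a near subject, and a change of $\Delta$ in $\zeta$ at a background subject, contribute to $I$ at most

$$\frac{\{1+o(1)\}\Delta^2}{M(1-\rho)^2}\qquad\text{and}\qquad\frac{\{1+o(1)\}\Delta^2}{M\rho^2},\tag{A.8}$$

respectively. The assumptions of Lemma A.1 hold for every comparison built from these curves.

### Proof of Theorem 2.1(a)

Suppose $D^*\le v=z_\alpha+z_\beta$. By (A.6) and a diagonal choice, there are valid procedures and positive $\gamma_M\to0$ with

$$\liminf P_{y,0}\{u(L)>y-v-\gamma_M\}\ge1-\beta\qquad(y=0,1).$$

Take $u_1=y-v-\gamma_M$ and $u_0=u_1-\gamma_M$, and compare $Q=P_{y,0}$ with $P=\check P_{y,-\rho v}$. At a near subject the risk difference is at most $\eta(y-\rho v-u)_+1\{u>u_0\}$. By (A.8), every subject contributes at most $\{v^2+o(1)\}/M$ to $I$. A near subject with $|u-(y-v)|\ge\frac13$ contributes at most a fixed fraction, less than one, of that amount.

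By (A.7) and Lemma A.1(iii), $I\to v^2$, so such subjects number $o_P(M)$. By contiguity this holds under $P_{0,0}$ for both values of $y$. Every near subject is of this kind for $y=0$ or for $y=1$. Hence $n_1\to0$ in probability.

Now compare $P_{0,0}$ with $\check P_{0,0}$, using the values $u_0,u_1$ for $y=0$. Only near subjects contribute, so $I\to0$ in probability. Lemma A.1(ii), with arbitrarily small bounds on $I$, gives $1-\beta\le\alpha$. This is a contradiction. ∎

### Proof of Theorem 2.1(c)

We may assume $0<c<C(\rho)$. In this proof $a=z_\alpha$, $b=z_\beta$ and $m=(1-\rho)M$.

*Choice of constants.* By Lemma 4.1, some admissible $f$ has $\int(U_f-f)>c$. Since $U_f$ is non-increasing and integrable, its integral can be approximated by a right-endpoint sum on a grid $0=t_0<\dots<t_k=1$. Let $(y_j,\zeta_j)$ attain $U_f(t_j)$. Multiply $f$ and these pairs by a factor slightly below one, and then approximate $f$ in $L^2$ by a continuous function. With $\theta_j=y_j+\zeta_j$, we obtain

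$$c_1:=\sum_{j=1}^k(t_j-t_{j-1})\theta_j-\int_0^1f>c,$$

and each pair satisfies the constraint in (4.1) strictly at $t_j$.

Let $A$ bound $|f|$ and all $|y_j|,|\theta_j|$. Choose $\varepsilon\in(0,\frac12)$ so small that $c_2:=c_1-20kA\varepsilon>c$ and

$$\frac{(\rho+\varepsilon)\zeta_j^2}{\rho^2}+\frac1{1-\rho}\int_0^{t_j}(f-y_j)^2\le(1-\varepsilon)^2\qquad(1\le j\le k).\tag{A.9}$$

These choices depend only on $c$ and $\rho$.

Suppose valid procedures attain $a+cb$. We derive a contradiction when $b$ and $a/b$ are large. Put

$$D=a+cb+2,\qquad P_j=P_{by_j,b\zeta_j},\qquad S_j=\{u(L)>b\theta_j-D+1\}.$$

By (A.6), $\liminf P_j(S_j)\ge1-\beta$.

*Step 1: few subjects can be wasted.* Let $n_{1j}$ be the number of near subjects with $u>b\theta_j-D$, divided by $M$. Put

$$H_j=S_j\cap\{|n_0-\rho|<\varepsilon,\ |n_{1j}-(1-\rho)|<\varepsilon\}.$$

We claim that

$$\limsup P_j(H_j^c)\le2\beta.\tag{A.10}$$

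For $\kappa\in[0,1]$, compare $P_j$ with $\check P_{by_j,\,b\zeta_j-\kappa D}$, taking $u_0=b\theta_j-D$ and $u_1=u_0+1$. If $\rho=0$, use only $\kappa=0$. The risk difference at a near subject is at most $\eta(1-\kappa)D\,1\{u>u_0\}$. Thus $I\le D^2\phi_\kappa(n_0,n_{1j})+o(1)$, where

$$\phi_\kappa(n,n')=\frac{n\kappa^2}{\rho^2}+\frac{n'(1-\kappa)^2}{(1-\rho)^2}.$$

Suppose $\rho>0$, and consider the triangle $n,n'\ge0$, $n+n'\le1$. At $\kappa=\rho$, the function $\phi_\kappa$ has value $n+n'$ and $\kappa$-derivative $2\{n/\rho-n'/(1-\rho)\}$. So every point other than $(\rho,1-\rho)$ has $\phi_\kappa<1$ for some $\kappa$. If $\rho=0$, the same conclusion holds on the segment $n=0$, where $\phi_0=n'$.

By compactness, there are a finite set $\mathcal K$ and $\gamma\in(0,1)$, depending only on $\rho$ and $\varepsilon$, such that on $S_j\setminus H_j$ some $\kappa\in\mathcal K$ has $\phi_\kappa\le(1-\gamma)^2$. By (A.7) and Lemma A.1(ii),

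$$\limsup P_j(S_j\setminus H_j)\le|\mathcal K|\,\Phi\{-a+(1-\gamma)D\}\le|\mathcal K|\,\Phi(-2b)\le\beta$$

for large $b$ and $a/b$. This proves (A.10).

*Step 2: responses that keep each BMD plausible.* Give the $i$th near subject the time $t=i/m$. Define $Q_j$ by modifying $P_j$ in two ways:

- Near subjects with $t\le t_j$ respond with $y=bf(t)$ in place of $by_j$.
- The first $\lfloor(\rho+\varepsilon)M\rfloor$ background subjects respond with $\zeta=0$.

By (A.8) and (A.9), the comparison of $Q_j$ with $P_j$ has $I\le(1-\varepsilon)^2b^2+o(1)$ surely. Hence

$$\limsup Q_j(H_j^c)\le\Phi\{\Phi^{-1}(2\beta)+(1-\varepsilon)b\}.$$

The right side tends to zero as $b\to\infty$, because $\Phi^{-1}(2\beta)/b\to-1$.

Let *phase $j$* end just before the response of the first subject that is either near with $t>t_j$, or a background subject beyond the above quota. If there is no such subject, it lasts throughout. The laws $Q_j$ and $Q_k$ agree on events determined during phase $j$.

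One such event is $F_j$, that fewer than $2\varepsilon M$ near subjects with $u\le b\theta_j-D$ are tested during this phase. On $H_j$ we have $n_1-n_{1j}\le1-n_0-n_{1j}<2\varepsilon$, so $H_j\subset F_j$. Therefore

$$Q_k(F_j)=Q_j(F_j)\ge Q_j(H_j).$$

For large $b$, the event $H=H_k\cap F_1\cap\dots\cap F_k$ thus satisfies

$$\liminf Q_k(H)\ge\tfrac12.\tag{A.11}$$

On $H$ the background quota is never exceeded, and $|n_1-(1-\rho)|<\varepsilon$. Call a near subject *ordinary* if $t\in(t_{j-1},t_j]$ and $u>b\theta_j-D$ for some $j$. On $H$, all but at most $2k\varepsilon M$ of the near subjects with $t\le1$ are ordinary.

*Step 3: the evidence is insufficient.* Compare $Q_k$ with $\check P_{by_k,-\rho D}$, taking $u_0=b\theta_k-D$ and $u_1=u_0+1$. On $H$, background subjects contribute at most $n_0D^2+o(1)$ to $I$.

Extend $f$ by $f(t)=y_k$ for $t>1$. The risk difference at a near subject is $\eta\Delta$, where

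$$\Delta=b\{f(t)-y_k\}\psi+\chi(u)(by_k-\rho D-u)_+.$$

If the last term vanishes, $|\Delta|\le2Ab$. Otherwise $\psi=1$, $u>b\theta_k-D$, and

$$-2Ab\le\Delta\le bf(t)-\rho D-u.$$

Put $\omega=\theta_j-f(t)$ for an ordinary subject with $t\in(t_{j-1},t_j]$, and $\omega=-2A$ for every other near subject. Then $|\omega|\le2A$. Once $a/b$ is so large that $(1-\rho)D\ge4Ab$, we have in every case

$$|\Delta|\le(1-\rho)D-b\omega.$$

On $H$, compare $m^{-1}\sum\omega$ with the Riemann sum for $c_1$ over the times $i/m\le1$. At most $2k\varepsilon M$ terms differ, each by at most $4A$. At most $\varepsilon M+1$ terms are added or missing, each of size at most $2A$. Since $M/m\le2$, it follows that $m^{-1}\sum\omega\ge c_2-o(1)$. By (A.8) and $n_0+n_1\le1$,

$$I\le D^2-2c_2bD+16A^2b^2+o(1)\quad\text{on }H.$$

Fix $c_3\in(c,c_2)$. For large $a/b$ this bound is at most $(D-c_3b)^2+o(1)$. Since $H\subset S_k$, (A.7) and Lemma A.1(ii) give

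$$\limsup Q_k(H)\le\Phi(-a+D-c_3b)=\Phi\{2-(c_3-c)b\}.$$

For large $b$ this contradicts (A.11). Every requirement on $b$ and $a/b$ depended only on $c$ and $\rho$. ∎

### Proof of Theorem 2.2

*Validity.* Let $R\in\mathcal S$, and put $G=(\hat\lambda-\lambda)-\{\bar Y-R(x_1)\}$. Given the pilot, $G$ has the law of $G_{R(0),R(x_1)}$. Except with probability at most $\alpha$, therefore, either the procedure reports $0$ or both of the following hold: the five pilot proportions at $0$, $x_0\pm w$ and $x_0\pm2w$ are within $\delta$ of their risks, and $G\le q$. Assume both hold and $L>0$.

The curve $R$ is absolutely continuous. At points of $(x_0-w,x_0+w)$ left of $x^*$, convexity makes $R'$ at least the chord slope on $[x_0-2w,x_0-w]$. At points right of $x^*$, concavity makes it at least the chord slope on $[x_0+w,x_0+2w]$. Hence $R'\ge\underline s>0$ almost everywhere on this interval.

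Since $G\le q$, we have $R(x_1)-\lambda\le\bar Y-\hat\lambda+q$, and so $R(L)\le\lambda$. As $R$ is strictly increasing just left of $L$, it follows that $L\le\xi$.

*Precision.* Along a local sequence, $x_1-\xi_M\sim M^{-0.35}$ and

$$\bar Y-\hat\lambda+q=s_M(x_1-\xi_M)+q-G+O(M^{-0.7}).$$

This is positive with probability tending to one. Since $\underline s=s_M+O(M^{-0.2})$,

$$\xi_M-L=(q-G)/\underline s+O_P(M^{-0.55}).$$

The limit $N(z_\alpha,1)$ follows from (A.4) with $t=1$.

*Optimality.* The maximum of an S-shaped curve and a constant is S-shaped. If $R''(\xi)\ne0$, the term $\eta y\psi$ does not change the sign of the second derivative near $\xi$ for large $M$. Thus $R_{y,\zeta}\in\mathcal S$.

Suppose procedures valid on $\mathcal S$ attain $D$, and take $D'>\max(D,0)$. The event $\{u(L)>-D'\}$ has probability at most $\alpha$ under $P_{-(1-\rho)D',\,-\rho D'}$. By (A.6), it has probability at least $1-\beta-o(1)$ under $P_{0,0}$. By (A.8), $I\le D'^2+o(1)$ for this pair. Lemma A.1(ii) gives $1-\beta\le\Phi(D'-z_\alpha)$, that is, $D'\ge z_\alpha+z_\beta$. ∎

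### Proof of Proposition 2.3

Let $0<\Delta\le\frac18$. Modify the line $\pi x/\xi$ on $[\xi-2\Delta,\xi]$ so that it rises linearly to $\pi$ at $\xi-\Delta$ and stays there until $\xi$. The modified curve belongs to $\mathcal M$ and has BMD $\xi-\Delta$. On this interval both curves lie in $[\pi/2,\pi]$ and differ by at most $2\Delta$.

Let $k_\xi$ be the number of subjects assigned to the interval. Given the design, the two laws coincide if $k_\xi=0$. By Pinsker's inequality, their total variation distance is in any case at most $A\Delta\sqrt{k_\xi}$. Here and below $A$ denotes constants depending only on $\pi$.

Average over $\xi$ uniform on $((1+\pi)/2,1)$ and over the design. The event $k_\xi>0$ has probability at most $An\Delta$, and $k_\xi$ has mean at most $AM\Delta$. Validity at the modified curves therefore implies that, for some $\xi$,

$$P_R(L>\xi-\Delta)\le\alpha+A\min\{n\Delta,\ (M\Delta^3)^{1/2}\}.$$

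Take $\Delta=c\max(n^{-1},M^{-1/3})$ with $c\le\frac18$. The right side is at most $\alpha+Ac$, which is at most $\frac12$ for small $c$. ∎
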